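Claude

*Autonomous unpublished manuscript*

*Research article*

# An accelerated forward-backward algorithm with a monotone linesearch and no inertia for convex minimization problems

**Abstract:** We consider the forward-backward iteration for the sum of two convex functions on a Hilbert space, with no inertial term and with every stepsize required to pass a standard linesearch test. The known worst-case bounds for such descent methods have order $1/N$. We prove that the same tests allow polynomially faster convergence. Assume that a minimizer exists and that the gradient of the smooth term is Lipschitz continuous on bounded sets. Subdividing rejected steps gives a deterministic descent method with error $O(N^{-1.119})$ at every iterate under the Armijo test. The error is $O(N^{-1.076})$ under the test of Cruz and Nghia. It is $O(N^{-1.044})$ under the two-step tests of Kankam et al. and Hanjing et al., with the second step used only as a look-ahead. No Lipschitz constant is needed, and the bounds remain valid when rejected trials are counted. Conversely, when the dimension is unrestricted, no stepsizes passing the Cruz–Nghia test have a worst-case rate better than $N^{-6/5}$, and none passing the two-step tests have one better than $N^{-10/9}$.

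**Keywords:** convex minimization problems; forward-backward methods; linesearches; descent methods; silver stepsizes; complexity

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. This paper concerns the problem

$$
\min_{x\in\mathcal H}\ \mathcal F(x):=f_1(x)+f_2(x). \tag{1.1}
$$

Its solution set $\Omega$ is assumed to be nonempty, and its optimal value is denoted by $\mathcal F^*$. As in [6, 8], the basic hypotheses are the following.

- **(H1)** The functions $f_1,f_2$ are proper, convex and lower semi-continuous. The set $\operatorname{dom}f_2$ is closed and is contained in $\operatorname{dom}f_1$.
- **(H2)** The function $f_1$ is differentiable on a neighborhood of $\operatorname{dom}f_2$. Its gradient is bounded and uniformly continuous on bounded subsets of $\operatorname{dom}f_2$.

Our rates use a stronger hypothesis than (H2).

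- **(H3)** The function $f_1$ is finite and differentiable on $\mathcal H$, and $\nabla f_1$ is Lipschitz continuous on bounded sets.

Write $FB_\alpha(x):=\operatorname{prox}_{\alpha f_2}(x-\alpha\nabla f_1(x))$. When no Lipschitz constant is available, a trial stepsize $\alpha$ is submitted to a test. Hanjing, Jailoka and Suantai [8] compare four such tests. To state them, put $z=FB_\alpha(x)$, $z'=FB_\alpha(z)$ and

$$
\begin{aligned}
a&=\alpha\|\nabla f_1(z)-\nabla f_1(x)\|, & b&=\|z-x\|,\\
a'&=\alpha\|\nabla f_1(z')-\nabla f_1(z)\|, & b'&=\|z'-z\|.
\end{aligned} \tag{1.2}
$$

Also let $D(u,v):=f_1(u)-f_1(v)-\langle\nabla f_1(v),u-v\rangle$. In the numbering of [8], the tests on the pair $(x,\alpha)$ are:

- **(T1)** $a\le\delta b$, where $0<\delta<1/2$ (Cruz and Nghia [6]);
- **(T2)** $\max\{a,a'\}\le\delta(b+b')$, where $0<\delta<1/8$ (Kankam et al. [10]);
- **(T3)** $\mu a+(1-\mu)a'\le\delta(b+b')$, where $0<\mu\le1/2$ and $0<\delta<\mu/8$ (Hanjing et al. [8]);
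- **(T4)** $\alpha D(z,x)\le\delta b^2$, where $0<\delta\le1/2$ (see [3, 12] for $\delta=1/2$).

The range of $\delta$ in (T3) is that of the complexity result in [8]. When $f_2=0$, (T4) is the Armijo condition $\mathcal F(z)\le\mathcal F(x)-(1-\delta)\alpha\|\nabla\mathcal F(x)\|^2$.

Each test defines a family of descent methods.

**Method A.** Let $x_1\in\operatorname{dom}f_2$. For $k\ge1$, select by any means an $\alpha_k>0$ such that $(x_k,\alpha_k)$ passes the test, and set

$$
x_{k+1}=FB_{\alpha_k}(x_k).
$$

With (T2) and (T3), Method A uses $z'$ only in the test. The methods of [8, 10] also move to $z'$.

The usual selection is the first acceptable number in a decreasing sequence $\sigma,\sigma\theta,\sigma\theta^2,\dots$. When the stepsizes stay away from zero, this gives an error $O(1/N)$ after $N$ steps [3, 6, 8]. On a fixed smooth problem the bound can be refined to $o(1/N)$ [6, 11]. To obtain more speed, the authors of [3, 6, 8] add an inertial term. We ask whether a better linesearch can do so by itself.

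Without a test, stepsizes alone are known to accelerate. Put

$$
\rho:=1+\sqrt2,\qquad q:=\log_\rho2=0.7864\ldots.
$$

The silver schedule of Altschuler and Parrilo [1] has error $O(N^{-1/q})$ at selected horizons, and Bok and Altschuler [4] extended it to (1.1). Zhang, Lee, Du and Chen [16] obtained the exponent $2/(1+q)$ at every iterate of gradient descent. Both exponents are optimal for deterministic predetermined schedules [9, 14]. Adaptive and random stepsizes can exceed the silver exponent [17, 18], even when the smoothness constant is unknown [19].

These constructions allow long steps to increase the objective, which all four tests forbid. To our knowledge, no exponent larger than one was known for a forward-backward or gradient iteration that has no inertia and descends at every step on general smooth convex problems.

We obtain such an exponent for each test. Assign to the tests an *order* $\kappa$ as in Table 1. Under (H1) and (H3), Theorem 3.7 gives an instance of Method A with

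$$
\mathcal F(x_{N+1})-\mathcal F^*=O(N^{-r}),\qquad r:=\frac{\kappa+1}{\kappa+q}>1. \tag{1.3}
$$

For (T1)–(T3), Theorem 3.9 limits the worst-case exponent of every instance of Method A, including those that know the whole objective.

**Table 1.** Worst-case exponents for Method A, with unrestricted dimension.

| Test | Order $\kappa$ | Attained (Theorem 3.7) | Cannot be exceeded (Theorem 3.9) |
|---|---|---|---|
| (T4) | 1 | $1.1195\ldots$ | not treated |
| (T1) | 2 | $1.0766\ldots$ | $6/5$ |
| (T2), (T3) | 4 | $1.0446\ldots$ | $10/9=1.1111\ldots$ |

Thus Armijo steps match the best exponent that a deterministic predetermined schedule can guarantee at every iterate, although such a schedule need not descend. Moreover, $10/9<2/(1+q)$. Within Method A, the two-step tests are therefore polynomially slower than the Armijo test when each is used in the best possible way.

The proportions of our subdivision come from the silver schedule. Inequality (3.2) and its propagation across an accepted step are a composite form of the composition rules in [7, 15]. Blocks of increasing length were used in [16], backtracking on a cocoercivity inequality in [13], and restarts governed by a gradient residual in [12]. The new ingredient is the treatment of rejected steps. Each rejection leaves a quantified surplus in (3.2), and the total surplus is bounded by the decrease of a squared subgradient norm. This limits the work that rejections can cause.

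Section 2 collects the tools. Section 3 contains the linesearch, its analysis and the lower bounds. Section 4 gives consequences for image restoration and regression.

## 2. Notations and tools

Hypotheses (H1) and (H2) are in force throughout. On $\operatorname{dom}f_2$ we have $\partial\mathcal F=\nabla f_1+\partial f_2$. Proximity operators are nonexpansive, and the fixed points of $FB_\alpha$ are the points of $\Omega$; see [2]. A step $z=FB_\alpha(x)$ provides the subgradient

$$
g_\alpha(x):=\frac{x-z}{\alpha}+\nabla f_1(z)-\nabla f_1(x)\in\partial\mathcal F(z). \tag{2.1}
$$

Given a base pair $(y,g)$ with $g\in\partial\mathcal F(y)$, define for $t>0$ and $p\in\operatorname{dom}f_2$

$$
\begin{aligned}
E_t(p)&:=\|p-y\|^2+2t[\mathcal F(p)-\mathcal F(y)]+t^2\|g\|^2\\
&=\|p-y+tg\|^2+2t[\mathcal F(p)-\mathcal F(y)-\langle g,p-y\rangle].
\end{aligned}
$$

The second expression and convexity give

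$$
E_t(p)\ge2tD(p,y)\ge0,\qquad E_{\theta t}(y+\theta(p-y))\le\theta^2E_t(p)\quad(0<\theta\le1). \tag{2.2}
$$

**Lemma 2.1.** *Let $y,p\in\operatorname{dom}f_2$ and $z=FB_\alpha(y)$. Then*

$$
\|z-p\|^2+2\alpha[\mathcal F(z)-\mathcal F(p)]+\|z-y\|^2-2\alpha D(z,y)\le\|y-p\|^2. \tag{2.3}
$$

*If $g\in\partial\mathcal F(y)$, then $\|z-y\|\le\alpha\|g\|$ and, with base pair $(y,g)$,*

$$
\|z-p\|^2+\|z-y+\alpha g\|^2\le E_\alpha(p). \tag{2.4}
$$

*Proof.* The function $\varphi=\mathcal F-D(\cdot,y)$, taken on $\operatorname{dom}f_2$, is $f_2$ plus an affine function, and $\varphi\le\mathcal F$. Since $z$ minimizes $2\alpha\varphi+\|\cdot-y\|^2$, strong convexity gives

$$
2\alpha\varphi(z)+\|z-y\|^2+\|z-p\|^2\le2\alpha\mathcal F(p)+\|p-y\|^2.
$$

This is (2.3). If $g\in\partial\mathcal F(y)=\partial\varphi(y)$, inserting $\varphi(z)\ge\mathcal F(y)+\langle g,z-y\rangle$ gives (2.4). Taking $p=y$ in (2.4) gives $\|z-y\|\le\alpha\|g\|$. $\square$

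**Lemma 2.2.** *With the notation (1.2), the following statements hold.*

*(i) Each test is passed if $a\le\delta b$ and $a'\le\delta\max\{b,b'\}$.*

*(ii) Test (T1) implies $a\le b/2$. Each of (T2) and (T3) implies $\max\{a,a'\}\le b/2$.*

*(iii) Each test implies $2\alpha D(z,x)\le b^2$, and hence*

$$
\|z-p\|^2+2\alpha[\mathcal F(z)-\mathcal F(p)]\le\|x-p\|^2\qquad(p\in\operatorname{dom}f_2). \tag{2.5}
$$

*Proof.* Convexity gives $\alpha D(z,x)\le ab$, and (i) follows. Nonexpansiveness gives $b'\le b+a$. Each of (T2) and (T3) therefore implies $\max\{a,a'\}\le(2b+a)/8$, whence $\max\{a,a'\}\le2b/7$. This proves (ii). Statement (iii) follows from (ii), the bound $\alpha D(z,x)\le ab$, and (2.3). $\square$

Let $p^*$ be the projection of $x_1$ onto $\Omega$, and suppose that $R:=\|x_1-p^*\|>0$. Denote by $B_t$ the closed ball of radius $t$ about $p^*$. By (2.5), every instance of Method A stays in $B_R$, and $\|x_k-p\|$ is nonincreasing for each $p\in\Omega$. Moreover,

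$$
\|x_{k+1}-x_k\|^2\le2\alpha_k[\mathcal F(x_k)-\mathcal F(x_{k+1})],\qquad
\mathcal F(x_{N+1})-\mathcal F^*\le\frac{R^2}{2\sum_{k\le N}\alpha_k}. \tag{2.6}
$$

**Lemma 2.3.** *If $\sum_k\alpha_k=\infty$ in Method A, then $\{x_k\}$ converges weakly to a point of $\Omega$.*

*Proof.* By (2.6) and lower semi-continuity, all weak cluster points lie in $\Omega$. The distance to each point of $\Omega$ converges. These are the two hypotheses of Opial's lemma [2], which gives the conclusion. $\square$

Under (H3), we let $L>0$ be a Lipschitz constant of $\nabla f_1$ on $B_{6R}$. It is used only in the analysis.

**Lemma 2.4.** *Under (H3), $\|\nabla f_1(u)-\nabla f_1(v)\|^2\le2LD(u,v)$ for all $u,v\in B_{2R}$.*

*Proof.* Put $\Delta=\nabla f_1(u)-\nabla f_1(v)$. Then $u-\Delta/L\in B_{6R}$, and the descent lemma gives

$$
0\le D(u-\Delta/L,v)\le D(u,v)-\|\Delta\|^2/(2L).\qquad\square
$$

The last tool is a classical property of the Chebyshev polynomial $T_N$.

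**Lemma 2.5.** *Let $\omega_j=\sin^2(j\pi/(2N))$ for $0\le j\le N$. If $P$ is a polynomial of degree at most $N$ and $c>0$, then*

$$
|P(-c)|\le e^{2N\sqrt c}\max_j|P(\omega_j)|.
$$

*Proof.* The $j$-th Lagrange basis polynomial for these nodes has sign $(-1)^j$ at $-c$, and $T_N(1-2\omega_j)=(-1)^j$. The absolute values of the basis polynomials at $-c$ therefore sum to $T_N(1+2c)$. Since $1+2c\le\cosh(2\sqrt c)$, this sum is at most $\cosh(2N\sqrt c)$. $\square$

## 3. Methods and convergence analysis

Fix one of the four tests, call it (T), and let $\kappa$ be its order. We shall use the identities

$$
\rho^2=2\rho+1,\qquad \rho-1=1+\rho^{-1}=\sqrt2.
$$

The following recursive linesearch performs forward-backward steps whose stepsizes add up to a prescribed length $\ell$. It returns the last point together with a subgradient at that point.

---

**Linesearch $S(x,\ell)$.** Given $x\in\operatorname{dom}f_2$ and $\ell>0$.

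**Step 1.** Compute $z=FB_\ell(x)$. If $(x,\ell)$ passes (T) and

$$
\ell\|\nabla f_1(z)-\nabla f_1(x)\|^2\le2D(x,z), \tag{3.1}
$$

perform the step from $x$ to $z$, output $(z,g_\ell(x))$, and stop.

**Step 2.** Otherwise discard $z$, set $h=\ell/\rho^2$, and compute $(y,g_y)=S(x,\rho h)$.

**Step 3.** If $(y,h)$ passes (T), perform the step from $y$ to $z=FB_h(y)$. If it does not, compute $(z,g_z)=S(y,h)$.

**Step 4.** Output $(w,g_w)=S(z,\rho h)$.

---

A call that stops in Step 1 is a *leaf*. Any other call is *accepting* or *rejecting*, according to the result of the test in Step 3.

**Method B.**

**Initialization:** Choose $x=x_1\in\operatorname{dom}f_2$ and $\sigma>0$. Set $i=1$ and $\Gamma=\infty$.

**Iterative steps:** Repeat the following round.

1. Replace $x$ by the point returned by $S(x,\sigma i^{1/\kappa})$, and let $g$ be the returned subgradient.
2. If $\|g\|\le\Gamma/2$, end the current *stage* and set $\Gamma=\|g\|$, $i=1$. Otherwise increase $i$ by one.

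The iterates $x_2,x_3,\dots$ are the endpoints of **all** performed steps, in order.

**Remark 3.1.** Every performed step passes (T), so Method B is an instance of Method A. Apart from its subcalls, a call performs at most one step and at most two tests. A bound on the number of calls therefore bounds the number of steps. Up to an absolute factor, it also bounds all evaluations of $f_1$, $\nabla f_1$ and the proximity operator.

We assume (H3) until the end of the proof of Theorem 3.7. Put

$$
\lambda(\ell):=\max\{1,\rho^2L\ell/\delta\},\qquad A:=\lambda(\sigma).
$$

**Lemma 3.2.** *If $x\in B_R\cap\operatorname{dom}f_2$ and $L\ell\le\delta$, then $(x,\ell)$ passes (T) and (3.1). Every call $S(x,\ell)$ in Method B terminates and involves at most $2\lambda(\ell)$ calls, including itself. All stepsizes of Method B are at least $\sigma/A$.*

*Proof.* Let $L\ell\le\delta\le1/2$. Comparison with the fixed point $p^*$ gives $z\in B_{3R/2}$ and then $z'\in B_{9R/4}$. Thus $a\le\delta b$ and $a'\le\delta b'$. Lemmas 2.2(i) and 2.4 give the first assertion.

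A call that is not a leaf consequently has length greater than $\delta/L$. Its subcalls and its middle step have length greater than $\delta/(\rho^2L)$. This gives termination and the bound on the stepsizes.

The lengths of the leaves add up to at most $\ell$, so there are at most $\lambda(\ell)$ leaves. Every other call has at least two direct subcalls, which gives the count. $\square$

Let $g_w\in\partial\mathcal F(w)$, and abbreviate $G_w=\|g_w\|$. We use the same abbreviation at other points. A passage from $x$ to $(w,g_w)$ is called a *block of length $\ell$* if, for some $s\ge0$,

$$
\|w-p\|^2+2\ell[\mathcal F(w)-\mathcal F(p)]+\ell^2G_w^2+s\le\|x-p\|^2
\qquad(p\in\operatorname{dom}f_2). \tag{3.2}
$$

The largest such $s$ is the *surplus* of the block.

**Lemma 3.3.** *Consider a block from $y$ to $(w,g_w)$ with length $t$ and surplus $s'$. Let $g_y\in\partial\mathcal F(y)$, and take $(y,g_y)$ as the base pair of $E$. Then*

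$$
s'+E_t(w)\le t^2(G_y^2-G_w^2). \tag{3.3}
$$

*In particular, $G_w\le G_y$. Suppose that this block is preceded by a block from $x$ to $(y,g_y)$ with length $\tau$ and surplus $s''$. Then their concatenation is a block of length $\tau+t$ whose surplus is at least*

$$
s''+(1+\tau/t)^2s'+(\tau/t)^2E_t(w). \tag{3.4}
$$

*Proof.* Put $d=\mathcal F(y)-\mathcal F(w)$. The choices $p=y$ and $p=w$ in (3.2) give

$$
t^2G_w^2+s'\le2td-\|w-y\|^2,\qquad t^2G_w^2+s'\le\|w-y\|^2.
$$

The first inequality is (3.3). Their sum gives $d-tG_w^2\ge s'/t$.

Adding the inequalities of the two blocks gives (3.2) with $\ell=\tau+t$ and

$$
s=s''+s'+2\tau(d-tG_w^2)+\tau^2(G_y^2-G_w^2).
$$

The two estimates just obtained imply (3.4). $\square$

**Lemma 3.4.** *Every call $S(x,\ell)$ in Method B is a block of length $\ell$. Suppose that it is not a leaf. Let $s$ be its surplus, and let $s_1,s_2,s_3$ be the surpluses of the subcalls in Steps 2, 3, 4, when present.*

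*(i) If the call is accepting, then $G_w\le G_y$ and $s\ge s_1+\rho^2s_3$.*

*(ii) If the call is rejecting, then $G_w\le G_z\le G_y$ and, with base pair $(y,g_y)$,*

$$
s\ge s_1+\frac{\rho^2}{2}s_2+\rho^2s_3+\frac12E_{(1+\rho)h}(w). \tag{3.5}
$$

*Proof.* We use induction on the depth of the call. For a leaf, put $\Delta=\nabla f_1(z)-\nabla f_1(x)$. Since $\langle\Delta,z-x\rangle=D(z,x)+D(x,z)$, condition (3.1) gives

$$
\ell^2\|g_\ell(x)\|^2=\|z-x\|^2-2\ell\langle\Delta,z-x\rangle+\ell^2\|\Delta\|^2
\le\|z-x\|^2-2\ell D(z,x).
$$

Together with (2.3), this is (3.2) with $s=0$.

(i) Put $d=\mathcal F(y)-\mathcal F(w)$. Apply (2.4) to the middle step and add the inequality of the last subcall. For all $p\in\operatorname{dom}f_2$ we obtain

$$
\begin{aligned}
\|w-p\|^2&+2h[\mathcal F(y)-\mathcal F(p)]+2\rho h[\mathcal F(w)-\mathcal F(p)]\\
&+h^2(\rho^2G_w^2-G_y^2)+s_3\le\|y-p\|^2.
\end{aligned} \tag{3.6}
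$$

Averaging the cases $p=y$ and $p=w$ gives

$$
Q:=(\rho-1)hd+h^2(G_y^2-\rho^2G_w^2)\ge s_3\ge0.
$$

Now add the inequality of the first subcall to (3.6). The result is (3.2) for $\ell=\rho^2h$, with $s$ replaced by

$$
s_1+s_3+2(\rho+1)hd+(\rho^2-1)h^2(G_y^2-\rho^2G_w^2).
$$

Since $(\rho-1)^2=2$, this number equals $s_1+s_3+(\rho^2-1)Q$. It is therefore at least $s_1+\rho^2s_3$.

To compare the subgradients, combine the case $p=y$ of (3.6) with $E_{(1+\rho)h}(w)\ge0$. This yields

$$
2d\le h\big[((\rho+1)^2+1)G_y^2-\rho^2G_w^2\big].
$$

If $G_w>G_y$, it follows that $d<(\rho+1)hG_y^2$ and then that $Q<0$. Hence $G_w\le G_y$.

(ii) The inequalities between the norms follow from (3.3). By (3.4), the last two subcalls form a block of length $(1+\rho)h=\sqrt2\rho h$ with surplus at least $s_2+2s_3$. Apply (3.4) again, to the first subcall and this block. Here $\tau/t=1/\sqrt2$ and $(1+\tau/t)^2=\rho^2/2$, so (3.5) follows. $\square$

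The next lemma bounds the last term of (3.5) from below. It also explains the orders assigned to the tests.

**Lemma 3.5.** *In a rejecting call, with base pair $(y,g_y)$,*

$$
E_{(1+\rho)h}(w)\ge\frac{\delta^2}{100}\,\frac{h^2G_y^2}{(1+Lh)^\kappa}.
$$

*Proof.* Write $e^2=E_{(1+\rho)h}(w)$, with $e\ge0$, and put $\Lambda=1+Lh$. The quantities $a,a',b$ will refer to the rejected pair $(y,h)$. Inequality (3.2) for the first subcall, with $p=p^*$, gives $hG_y\le R$.

For $j=1,2$, define

$$
p_j=y+\frac{j}{1+\rho}(w-y)\in B_R\cap\operatorname{dom}f_2,\qquad z_j=FB_{jh}(y).
$$

By (2.2), $E_{jh}(p_j)\le e^2$. From (2.2), (2.4) and Lemma 2.4 we get

$$
\begin{gathered}
\|z_j-p_j\|\le e,\qquad \|z_j-y+jhg_y\|\le e,\\
2hD(p_j,y)\le e^2,\qquad h\|\nabla f_1(p_j)-\nabla f_1(y)\|\le\sqrt{Lh}\,e.
\end{gathered} \tag{3.7}
$$

Also, $hG_y-e\le b\le hG_y$, so $z_1\in B_{2R}$. It follows that

$$
a\le(Lh+\sqrt{Lh})e\le2\Lambda e \tag{3.8}
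$$

and

$$
\begin{aligned}
hD(z_1,y)&=hD(z_1,p_1)+hD(p_1,y)+h\langle\nabla f_1(p_1)-\nabla f_1(y),z_1-p_1\rangle\\
&\le\tfrac12(1+\sqrt{Lh})^2e^2\le\Lambda e^2.
\end{aligned} \tag{3.9}
$$

Suppose that the lemma is false. Then $b\ge hG_y/2$, and therefore

$$
5\Lambda^{\kappa/2}e\le\delta b. \tag{3.10}
$$

If $\kappa=1$, then (3.9) and (3.10) show that (T4) is passed. If $\kappa=2$, then (3.8) and (3.10) show that (T1) is passed.

Let $\kappa=4$ and $z'=FB_h(z_1)$. The optimality condition for $z_2$ can be written as

$$
z_2=\operatorname{prox}_{hf_2}\!\left(\tfrac12(y+z_2)-h\nabla f_1(y)\right).
$$

By nonexpansiveness, (3.7) and (3.8),

$$
\|z'-p_2\|\le\left\|z_1-\tfrac12(y+z_2)\right\|+a+\|z_2-p_2\|
\le\tfrac52e+a\le5\Lambda e.
$$

By (3.10), this is at most $R$, so $z'\in B_{2R}$. Passing from $z'$ to $z_1$ through $p_2$ and $y$, we obtain

$$
a'\le5Lh\Lambda e+\sqrt{Lh}\,e+a\le5\Lambda^2e.
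$$

Thus $\max\{a,a'\}\le\delta b$, and the test is passed. Each case contradicts the rejection. $\square$

We can now bound the work in a call by the relative decrease of the subgradient norm.

**Proposition 3.6.** *Suppose that a call $S(x,\ell)$ in Method B returns $(w,g_w)$ with $G_w>0$, and let $g_x\in\partial\mathcal F(x)$. With $\lambda=\lambda(\ell)$, the number $n$ of calls involved satisfies*

$$
n\le\lambda^q\left(2+\frac{120}{\delta}\,\lambda^{\kappa/2}\,\frac{\sqrt{G_x^2-G_w^2}}{G_w}\right). \tag{3.11}
$$

*Proof.* For any call with $G_w>0$ and surplus $s$, put $\xi=\lambda^\kappa/(\ell^2G_w^2)$ and $C_0=120/\delta$. We prove by induction that

$$
n+1\le\lambda^q\big(2+C_0\sqrt{\xi s}\big). \tag{3.12}
$$

Then (3.11) follows from (3.3). For a leaf, (3.12) is clear.

For any other call we have $\lambda>\rho^2$. A direct subcall has length $\ell\rho^{-j}$ with $j\in\{1,2\}$, so its value of $\lambda$ is $\lambda\rho^{-j}$. By Lemma 3.4, its final subgradient has norm at least $G_w$. Since $\rho^q=2$ and $\kappa\ge1$, the induction hypothesis shows that its count $n_i$ and its surplus $s_i$ satisfy

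$$
n_i+1\le\lambda^q\left(2^{1-j}+C_0(\sqrt\rho/2)^j\sqrt{\xi s_i}\right). \tag{3.13}
$$

Also, $n+1\le\sum_i(n_i+1)$, since there are at least two direct subcalls.

Set $s_2=0$ in an accepting call. In both cases, Lemma 3.4 and the Cauchy–Schwarz inequality give

$$
\frac{\sqrt\rho}{2}\sqrt{s_1}+\frac\rho4\sqrt{s_2}+\frac{\sqrt\rho}{2}\sqrt{s_3}
\le\left(\frac\rho4+\frac18+\frac1{4\rho}\right)^{1/2}\sqrt s
\le\frac{11}{12}\sqrt s,
$$

because the number in parentheses equals $1/\sqrt2+1/8$. For an accepting call, summing (3.13) proves (3.12).

For a rejecting call, the same summation gives

$$
n+1\le\lambda^q\left(\frac52+\frac{11}{12}C_0\sqrt{\xi s}\right). \tag{3.14}
$$

In this case $Lh>\delta$ by Lemma 3.2, so $1+Lh\le2Lh/\delta=2\lambda/\rho^4$. Using (3.5), Lemma 3.5 and $G_y\ge G_w$, we find

$$
\xi s\ge\frac{\delta^2}{200\rho^4}\left(\frac{\rho^4}{2}\right)^\kappa\ge\frac{\delta^2}{400}.
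$$

Hence $C_0\sqrt{\xi s}/12\ge1/2$, and (3.14) implies (3.12). $\square$

The following theorem is our main result.

**Theorem 3.7.** *Assume (H1), (H3) and $\Omega\ne\emptyset$. Run Method B with any $\sigma>0$ and any of the four tests, and let $r=(\kappa+1)/(\kappa+q)$. Let $R=\operatorname{dist}(x_1,\Omega)>0$, and let $L$ be a Lipschitz constant of $\nabla f_1$ on $B_{6R}$. There is a constant $C$, depending only on $\kappa$, $\delta$ and $\sigma L$, for which the following statements hold.*

*(i) Every step passes the test, $\{\mathcal F(x_k)\}$ is nonincreasing, and $\{x_k\}$ converges weakly to a point of $\Omega$.*

*(ii) For every $N\ge1$,*

$$
\mathcal F(x_{N+1})-\mathcal F^*\le\frac{CR^2}{\sigma N^r}. \tag{3.15}
$$

*For $0<\varepsilon\le R^2/\sigma$, an error of at most $\varepsilon$ is reached within $C(R^2/(\sigma\varepsilon))^{1/r}$ evaluations of $f_1$, $\nabla f_1$ and the proximity operator, including all trials.*

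*(iii) Suppose in addition that $\mathcal F(x)-\mathcal F^*\ge\frac m2\operatorname{dist}(x,\Omega)^2$ on $B_R$ for some $m>0$. Then the number of evaluations in (ii) is also at most*

$$
C\max\left\{1,\frac1{\sigma m}\right\}^{1/r}\left(1+\log\frac{R^2}{\sigma\varepsilon}\right).
$$

*Proof.* Statement (i) follows from (2.6) and Lemmas 2.3 and 3.2. Below, $C_1,C_2,C_3$ depend only on $\kappa$, $\delta$ and $A$.

Consider a stage that starts at a point $x$ with $0<\Gamma<\infty$, and put $d=\operatorname{dist}(x,\Omega)$. Let $G_0=\Gamma$, and let $G_i$ be the subgradient norm after the $i$-th round of this stage. By (3.3), these numbers are nonincreasing.

Suppose that the stage has a $K$-th round, with $K\ge2$. Then $G_{K-1}>\Gamma/2$. By Lemma 3.3, the first $K-1$ rounds form a block of length

$$
t=\sigma\sum_{i<K}i^{1/\kappa}\ge\frac\sigma2(K-1)^{1+1/\kappa}.
$$

Taking $p$ in (3.2) to be the projection of $x$ onto $\Omega$, we get $tG_{K-1}\le d$. Therefore

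$$
(K-1)^{1+1/\kappa}\le\frac{4d}{\sigma\Gamma}. \tag{3.16}
$$

In particular, the stage ends. From now on let $K\ge1$ be its number of rounds.

Each round has $\lambda\le AK^{1/\kappa}$. The Cauchy–Schwarz inequality gives

$$
\sum_{i<K}\frac{\sqrt{G_{i-1}^2-G_i^2}}{G_i}\le\frac2\Gamma\sqrt{K\Gamma^2}=2\sqrt K.
$$

Apply Proposition 3.6 to the first $K-1$ rounds and Lemma 3.2 to the last one. The number of calls in the stage is at most

$$
A^qK^{q/\kappa}\left(2K+\frac{240}{\delta}A^{\kappa/2}K\right)+2AK^{1/\kappa}\le C_1K^{1+q/\kappa}.
$$

By (3.16), it is therefore at most

$$
C_2\max\left\{1,\frac{d}{\sigma\Gamma}\right\}^{1/r}. \tag{3.17}
$$

Let $\Gamma_j$ be the value of $\Gamma$ at the end of stage $j$. The first stage consists of one round and at most $2A$ calls. By (3.2), $\Gamma_1\le R/\sigma$, and by construction $\Gamma_{j+1}\le\Gamma_j/2$.

Let $J$ be the first index with $\Gamma_J\le\varepsilon/R$. By convexity, the error at the end of stage $J$ is at most $R\Gamma_J\le\varepsilon$. By (i), the same holds at all later iterates. For $j<J$ we have $\Gamma_j>2^{J-1-j}\varepsilon/R$. Since $d\le R$ in (3.17), the number of calls through stage $J$ is at most

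$$
2A+C_2\sum_{j=1}^{J-1}\left(\frac{R}{\sigma\Gamma_j}\right)^{1/r}
\le C_3\left(\frac{R^2}{\sigma\varepsilon}\right)^{1/r}.
$$

Remark 3.1 now gives the evaluation bound in (ii).

For $N\ge C_3$, the choice $\varepsilon=(R^2/\sigma)(C_3/N)^r$ gives (3.15). For $N<C_3$, we use (2.6) and $\alpha_1\ge\sigma/A$, and enlarge $C$.

Under the hypothesis of (iii), the starting point of the stage considered above satisfies $md^2/2\le\Gamma d$. Thus $d/\Gamma\le2/m$ in (3.17). Since $J\le2+\log_2(R^2/(\sigma\varepsilon))$, statement (iii) follows. $\square$

Hypothesis (H3) was used to guarantee (3.1) for short steps. A small safeguard gives convergence under the hypotheses of [6, 8] and keeps the asymptotic rate.

**Theorem 3.8.** *Modify Method B by omitting condition (3.1) in stage $j$ whenever $\ell\le\sigma/j$. Under (H1), (H2) and $\Omega\ne\emptyset$, each step of the modified method is found after finitely many trials, and the iterates converge weakly to a point of $\Omega$. If (H3) also holds, then $\mathcal F(x_N)-\mathcal F^*=O(N^{-r})$, with a constant that may depend on the problem and the starting point.*

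*Proof.* We begin with an observation. Let $u_n\to u$ in $\operatorname{dom}f_2$ and $h_n\to0$, and suppose that every pair $(u_n,h_n)$ fails (T). We claim that $u\in\Omega$.

Indeed, nonexpansiveness and $\operatorname{prox}_{h_nf_2}(u)\to u$ show that $z_n=FB_{h_n}(u_n)\to u$. In the same way, $FB_{h_n}(z_n)\to u$. By Lemma 2.2(i) and continuity of the gradient,

$$
\delta b_n/h_n<\max\{a_n,a_n'\}/h_n\to0.
$$

The subgradients (2.1) at $z_n$ thus tend to zero, and lower semi-continuity gives $u\in\Omega$.

Infinitely many trials without a step would produce nested calls at one point $u$, with lengths tending to zero. All sufficiently short ones would fail (T). By the observation, $u\in\Omega$. But every call at a minimizer is a leaf, which is a contradiction.

If $\sum_k\alpha_k=\infty$, Lemma 2.3 applies. Otherwise, (2.6) and the Cauchy–Schwarz inequality give $\sum_k\|x_{k+1}-x_k\|<\infty$. Hence $x_k$ converges strongly to some $u\in\operatorname{dom}f_2$. Each completed round has length at least $\sigma$, so some round never ends. That round contains infinitely many calls that are not leaves, and their lengths tend to zero. All but finitely many of them fail (T) in Step 1. The observation gives $u\in\Omega$.

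Now assume (H3). Lemma 3.2 still holds. By (2.6), $\|x_{k+1}-x_k\|^2/\alpha_k\to0$. Lemmas 2.2(iii) and 2.4 give

$$
\|\nabla f_1(x_{k+1})-\nabla f_1(x_k)\|^2\le L\|x_{k+1}-x_k\|^2/\alpha_k\to0.
$$

Since the stepsizes are bounded below, the subgradients (2.1) tend to zero. Thus either a minimizer is reached or every stage ends. Once $\sigma/j\le\delta/L$, the modification has no effect, by Lemma 3.2. Estimate (3.17) applies to all later stages, and the summation in Theorem 3.7 gives the rate. $\square$

We next show that the three gradient tests limit every possible selection of stepsizes. The example uses a Huber function and coordinates that become active at thresholds. Such components also appear in the lower bounds discussed in [14]. Here a single function must serve for all admissible sequences of $N$ stepsizes.

**Theorem 3.9.** *Let the test be (T1), so that $\kappa=2$, or one of (T2) and (T3), so that $\kappa=4$. There is an absolute constant $c>0$ with the following property. For every $N\ge1$, there exist a finite-dimensional problem (1.1), with $f_2=0$ and $\nabla f_1$ globally $L$-Lipschitz, and a point $x_1\notin\Omega$, such that every run of Method A satisfies*

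$$
\mathcal F(x_{N+1})-\mathcal F^*\ge cL\operatorname{dist}(x_1,\Omega)^2\,N^{-(2\kappa+2)/(2\kappa+1)}.
$$

*Proof.* Let $h$ be the least even integer such that $h\ge100$ and $h^{\kappa+1/2}\ge200N$. Put

$$
n=h^\kappa/4,\qquad M=nh,\qquad \eta=n^{-1/2}.
$$

Then $N\le M$. Write $s_+=\max\{s,0\}$, and define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{s_+,1\}$. For $x=(t,u,v,\zeta)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R^N$, let

$$
f_1(x)=\psi(M-t)+\frac12\sum_{i=1}^n\Big[(\eta(t-ih)-u_i)_+^2+(u_i-v_i)^2\Big]+\frac12\sum_{j=1}^N\omega_j\zeta_j^2,
$$

where the $\omega_j$ are those of Lemma 2.5. Start at $t=0$, $u=v=0$ and $\zeta=(1,\dots,1)$.

Each summand is a convex function with a $1$-Lipschitz derivative, composed with an affine form. The squares of the linear parts of these forms sum to at most $4\|x\|^2$. We may therefore take $L=4$.

The minimum is zero. It is attained at $t=M$, $u_i=v_i=\eta(M-ih)$, $\zeta=0$. Consequently,

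$$
R^2\le3M^2+N\le4M^2,\qquad f_1(x_1)\le2M.
$$

Write $g_k=\nabla f_1(x_k)$. Since $f_2=0$, Lemma 2.2(iii) gives $f_1(x_k)-f_1(x_{k+1})\ge\alpha_k\|g_k\|^2/2$. Hence

$$
\sum_{k\le N}\alpha_k\|g_k\|^2\le4M. \tag{3.18}
$$

Suppose, for a contradiction, that $f_1(x_{N+1})<M/4$. Let $t_k$ be the first coordinate of $x_k$. Since $\psi(s)\ge s-1/2$, we have $t_{N+1}>M/2$. Define

$$
m_k=\min\Big\{M/2,\ \max_{j\le k}t_j\Big\},\qquad \Delta_k=m_{k+1}-m_k.
$$

Then $\sum_{k\le N}\Delta_k=M/2$. Since $\partial_tf_1\ge-1$, we also have $0\le\Delta_k\le\alpha_k$.

Consider a step with $\Delta_k\ge2h$, and choose $i\in\{1,\dots,n\}$ with $m_k<ih\le m_k+h$. We have $t_j<ih$ for all $j\le k$. By induction, $u_i=v_i=0$ at $x_1,\dots,x_{k+1}$. Since $t_{k+1}\ge ih+h$,

$$
\partial_{u_i}f_1(x_k)=0,\qquad \partial_{u_i}f_1(x_{k+1})\le-\eta h,\qquad \partial_{v_i}f_1(x_{k+1})=0.
$$

For (T1), Lemma 2.2(ii) now gives $\|g_k\|\ge2\eta h$.

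For (T2) and (T3), the look-ahead point $z'=x_{k+1}-\alpha_kg_{k+1}$ has $u_i\ge\alpha_k\eta h\ge\eta h^2$ and $v_i=0$. Thus $|\partial_{v_i}f_1(z')|\ge\eta h^2$, and Lemma 2.2(ii) gives $\|g_k\|\ge2\eta h^2$.

In both cases, $\|g_k\|^2\ge4\eta^2h^\kappa=16$. By (3.18), the steps with $\Delta_k\ge2h$ contribute at most $M/4$ to $\sum_k\Delta_k$. The remaining steps contribute at least $M/4$.

Let $P(\omega)=\prod_{k\le N}(1-\alpha_k\omega)$. Using $1+s\ge2^s$ on $[0,1]$ for those remaining steps, we get

$$
P\left(-\frac1{2h}\right)\ge2^{M/(8h)}=2^{h^\kappa/32}. \tag{3.19}
$$

On the other hand, the coordinate $\zeta_j$ of $x_{N+1}$ equals $P(\omega_j)$. For $j\ge1$ we have $\omega_jP(\omega_j)^2\le M$ and $\omega_j\ge N^{-2}$. Together with $P(0)=1$, this gives $|P(\omega_j)|\le M^2$ for $0\le j\le N$. Lemma 2.5 and (3.19) imply

$$
\frac{\log2}{32}h^\kappa\le2\log M+N\sqrt{2/h}\le\frac{1+\sqrt2}{200}h^\kappa.
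$$

In the last step we used $2\log M\le10\log h\le h^2/200$. This is a contradiction, since $(\log2)/32>0.02$ and $(1+\sqrt2)/200<0.02$.

Therefore $f_1(x_{N+1})\ge M/4\ge LR^2/(64M)$. By the choice of $h$, the number $M$ is at most an absolute constant times $N^{(2\kappa+2)/(2\kappa+1)}$. $\square$

**Remark 3.10.** With (T4) and $\sigma=1/L$, Theorem 3.7 gives the uniform bound $CLR^2N^{-2/(1+q)}$. With (T2) or (T3), the worst-case error of any instance of Method A is at least $cLR^2N^{-10/9}$. This is the separation announced in the introduction. Since $6/5<1/q$, none of the three gradient tests allows the silver rate.

## 4. Applications

We record what these results give for the two classes of problems considered in [8]. We use (T4) with $\delta=1/2$, so that $r>1.119$ and $1/r<0.894$.

### 4.1. Image restoration problems

Let $\Phi$ be a blurring matrix, $y$ an observed image and $\tau>0$. The LASSO model has

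$$
f_1(x)=\tfrac12\|\Phi x-y\|_2^2,\qquad f_2(x)=\tau\|x\|_1.
$$

Method B is then iterative soft thresholding. For a trial displacement $d=z-x$, the conditions (T4) and (3.1) become

$$
\ell\|\Phi d\|^2\le\|d\|^2,\qquad \ell\|\Phi^\top\Phi d\|^2\le\|\Phi d\|^2.
$$

The objective never increases, and (3.15) holds for every $\sigma>0$.

On each bounded set, the LASSO objective satisfies the growth condition of Theorem 3.7(iii) for some $m>0$ [5]. Suppose that $\sigma$ is within a fixed factor of $1/L$, where $L=\|\Phi\|^2$. Then, for $\varepsilon\le LR^2$, the number of matrix-vector products needed for accuracy $\varepsilon$ is

$$
O\!\left((1+L/m)^{0.894}\left(1+\log\frac{LR^2}{\varepsilon}\right)\right).
$$

The constant $m$ need not be known. The classical bound for soft thresholding has the first power of $L/m$.

### 4.2. Regression problems

Let $\Phi$ be the hidden layer matrix of an extreme learning machine, and let $y$ be the target vector. For $\nu>1$ and $\tau>0$, consider

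$$
f_1(x)=\tfrac1\nu\|\Phi x-y\|_\nu^\nu,\qquad f_2(x)=\tau\|x\|_1.
$$

The objective is coercive, so a minimizer exists. For $\nu\ge2$, hypothesis (H3) holds, although the gradient need not be globally Lipschitz. Theorem 3.7 then gives a nonincreasing objective error of order $O(N^{-1.119})$. For $1<\nu<2$, hypothesis (H2) holds, and Theorem 3.8 gives convergence of the safeguarded method.

## 5. Conclusions

When the gradient is Lipschitz continuous on bounded sets and a minimizer exists, the forward-backward iteration can be accelerated without inertia and without giving up descent. It is enough to change how trial stepsizes are proposed, while keeping any of four standard tests. The choice of test affects the attainable exponent: within Method A, the Armijo test allows a rate that the two-step tests exclude.

The optimal exponents remain undetermined, and ours are below the exponent $2$ of inertial methods [3]. We have not optimized the constants and make no claim about numerical performance. A natural next question is whether the faster rules of [17–19] admit a surplus estimate like (3.5), which could narrow the gaps in Table 1.
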